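# The Square-root Law of Robust Counter-strategies in Random Sequential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A restricted Nash response trades exploitability for gain against an opponent model. In experiments, the trade is far better than the known bounds suggest. We determine it exactly in a class of large random imperfect-information games. We take any finite two-player zero-sum game with perfect recall, deal each player one of $n$ private hands, and add independent noise of order $\sqrt n$ to the payoff of every leaf and pair of hands. The model's strategies for the hands are i.i.d. and independent of the noise. As $n\to\infty$, the Pareto frontier converges to a curve given by an explicit limit game.

Suppose the model plays toward a noisy leaf at which both players' reach probabilities lie strictly between 0 and 1 in an equilibrium of the limit game. Then, in the limit, a small exploitability $\varepsilon$ buys at least $c\sqrt\varepsilon$ more gain than the best Nash equilibrium. If also every leaf is noisy and reached in that equilibrium, this rate is tight, and the response with parameter $p$ has exploitability $\Theta(p^2)$. For complete simultaneous-move trees of any depth, with equal action counts, i.i.d. mean-zero payoffs and a uniformly random opponent, one scalar equation gives the whole limiting frontier. There the known safety bound improves by a factor $p/2$.

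## 1 Introduction

A Nash equilibrium of a zero-sum game is safe, but it leaves much of a weak opponent's money on the table. A best response takes all of it and can lose badly when the model is wrong. The restricted Nash response (RNR) of Johanson, Zinkevich and Bowling [11] interpolates optimally between the two. It assumes that the opponent follows the model with probability $p$ and is a worst-case adversary otherwise. Milec, Kubíček and Lisý [17] adapted it to depth-limited search in large games.

The reason to use these methods is empirical: much of the gain comes almost for free. The trade-off curves in [11] are strongly concave. The theory in [17] bounds exploitability by $p/(1-p)$ times the gain, which at $p=1/2$ allows the two to be equal. In the Leduc Hold'em experiments of that paper, the ratio is usually below one tenth.

No statement about all games can explain this. In matching pennies the frontier is a straight line, and the bound can hold with equality. In every fixed finite game the frontier is piecewise linear, so its slope at the equilibrium is finite. We therefore ask what the frontier looks like in a large random game.

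Our games keep an arbitrary sequential structure. They are large because each player has many private hands, and random because each pair of hands has its own independent payoff noise at each leaf. The model may depend on the underlying game in any way, but it is i.i.d. across hands and does not see the noise. We let the number of hands grow first and then study small exploitability.

This paper makes four contributions. **1)** We compute the limit of the whole frontier for every base game. It depends on the noise only through its variance. **2)** We prove a square-root lower bound, with an explicit constant, on the gain above the best equilibrium. It needs one noisy leaf that the model plays toward and at which both equilibrium reach probabilities are strictly between 0 and 1. **3)** When also all leaves are noisy and reached in equilibrium, we prove a matching upper bound. The RNR then adds gain of order $p$ for exploitability of order $p^2$. **4)** For homogeneous pure-noise games of any depth and a uniform model, we reduce the frontier to one equation. There, a fraction $\theta$ of the gain at any point of the frontier costs at most a fraction $\theta^2$ of its exploitability.

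The results concern exact responses, which are the benchmark for depth-limited ones. They are not statements about Leduc Hold'em or any other fixed game.

## 2 Background

We consider finite two-player zero-sum extensive-form games with perfect recall. Player 1 maximizes. The set of leaves is $Z$. Leaf $z$ has payoff $u(z)$ and chance probability $\pi_c(z)>0$.

We identify a strategy with its vector of **reach probabilities**: $x_z$ is the product of player 1's action probabilities on the path to $z$, and $y_z$ is the same for player 2. These vectors form polytopes $\mathcal X,\mathcal Y\subseteq[0,1]^Z$ with vertices in $\{0,1\}^Z$. The expected payoff is $u(x,y)=\sum_z\pi_c(z)u(z)x_zy_z$, and the value of the game is $v$.

Given a model $m\in\mathcal Y$, the **exploitability** and the **gain** of $x$ are
$$\mathcal E(x)=v-\min_y u(x,y),\qquad \mathcal G(x)=u(x,m)-v .$$
The **frontier** is $F(\varepsilon)=\max\{\mathcal G(x):\mathcal E(x)\le\varepsilon\}$. Thus $F(0)$ is the gain of the best Nash equilibrium.

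An **RNR** with parameter $p$ is a maximizer in
$$J(p)=\max_x\min_y u\big(x,\,pm+(1-p)y\big)=v+\max_x\big[p\,\mathcal G(x)-(1-p)\mathcal E(x)\big].\tag{1}$$
The function $J$ is convex and nondecreasing, and $J(0)=v$. Linear programming duality gives
$$F(\varepsilon)=\inf_{0<p\le1}\frac{J(p)-v+(1-p)\varepsilon}{p}.\tag{2}$$
Since $J(p)\ge v$, every RNR with $p<1$ satisfies the bound noted in [17]:
$$\mathcal E\le\frac{p}{1-p}\,\mathcal G .\tag{3}$$

## 3 Random Sequential Games

### 3.1 Definition

Fix a **base game** $\Gamma$ as in Section 2 and a noise level $\sigma_z\ge0$ for each leaf. The base game may have its own cards and hidden actions.

In the game $\Gamma_n$, chance first gives the players independent, uniform, private hands $i,j\in\{1,\dots,n\}$. They then play $\Gamma$, and leaf $z$ pays
$$u(z)+\sqrt n\,\sigma_z\,\xi^z_{ij}.$$
The $\xi^z_{ij}$ are independent, with mean 0, variance 1 and third absolute moment at most a fixed $K$. They are drawn once and are part of the rules. The factor $\sqrt n$ is the scale at which both the base payoffs and the noise affect the value. When $u=0$, it only sets the units.

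Put $\mu_z=\pi_c(z)u(z)$ and $w_z=\pi_c(z)\sigma_z$. Strategies are $x\in\mathcal X^n$ and $y\in\mathcal Y^n$. With bars denoting averages over hands, the payoff is
$$u_n(x,y)=\sum_z\Big[\mu_z\bar x_z\bar y_z+w_zn^{-3/2}\sum_{i,j}x_{iz}\,\xi^z_{ij}\,y_{jz}\Big].$$

The model plays $m_j$ with hand $j$. We assume that $m_1,\dots,m_n$ are i.i.d. with a fixed law $\nu$ on $\mathcal Y$ and are independent of the noise. This covers randomly generated strategies. It also covers any opponent that uses $\Gamma$ as an abstraction of $\Gamma_n$, whether it solves $\Gamma$ exactly or runs a few iterations of a solver on it.

We write $v_n,J_n,F_n$ for the quantities of Section 2 in $\Gamma_n$. A term $o(1)$ tends to zero in probability as $n\to\infty$.

### 3.2 The Limit Game

Let $g$ and $h$ be standard Gaussian vectors in $\mathbb R^Z$ and let $M\sim\nu$, all independent. In the **limit game** with parameter $p$, player 1 chooses a measurable function $X=X(g)\in\mathcal X$. Player 2 chooses $Y=pM+(1-p)Y'$, where $Y'=Y'(h,M)\in\mathcal Y$. Write
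$$\|A\|=(\mathbb EA^2)^{1/2},\qquad a_z(X)=\mathbb E[g_zX_z],\qquad b_z(Y)=\mathbb E[h_zY_z].$$
The payoff is
$$B(X,Y)=\sum_z\Big[\mu_z\,\mathbb EX_z\,\mathbb EY_z+w_z\big(\|Y_z\|\,a_z(X)-\|X_z\|\,b_z(Y)\big)\Big].\tag{4}$$

Intuitively, $g_z$ tells a typical hand how much it likes leaf $z$. Following this signal earns the term with $a_z$. It also makes the player's range uneven, which raises $\|X_z\|$ and makes the opponent's signal more valuable.

We call a strategy **aligned** if all its coefficients $a_z$, respectively $b_z$, are nonnegative.

**Lemma 1.** *The limit game has a saddle point in which both strategies are aligned. For $p=0$, it has one in which, in addition, $Y$ depends only on $h$.*

From now on, $J(p)$ is the value of the limit game, $v=J(0)$, and $F$ is defined from $J$ by (2). A **limit equilibrium** is an aligned saddle point $(X^*,Y^*)$ for $p=0$ in which $Y^*$ depends only on $h$.

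**Theorem 1 (Limit of the frontier).** *There is a constant $C$, depending only on the base game, the noise levels and $K$, such that for all $\nu$, all $p\in[0,1]$ and all $n\ge2$,*
$$\mathbb E\,|J_n(p)-J(p)|\le C\,n^{-1/6}\log n .$$
*For every fixed $\varepsilon>0$ we have $F_n(\varepsilon)=F(\varepsilon)+o(1)$. Moreover, $F_n(0)\le F(0)+o(1)$.*

In particular, fair win-or-lose noise and Gaussian noise give the same limiting frontier. The appendix contains the proofs.

## 4 Gain and Safety near the Equilibrium

### 4.1 The Square-root Law

Fix a limit equilibrium $(X^*,Y^*)$. A leaf $z$ is **contested** if $\sigma_z>0$ and both $\mathbb EX^*_z$ and $\mathbb EY^*_z$ lie in $(0,1)$. Define
$$\kappa=\sum_{z\text{ contested}}w_z\;a_z(X^*)\;\Pr(Y^*_z=0)\;\mathbb E[M_z^2].$$

**Theorem 2 (Gain of robust responses).** *For every base game, all noise levels, every $\nu$ and every $\varepsilon\ge0$,*
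$$F(\varepsilon)\ge F(0)+\sqrt{2\kappa\varepsilon}-\varepsilon .$$
*The constant $\kappa$ is positive whenever $\mathbb EM_z>0$ for some contested leaf $z$. For every fixed $\varepsilon>0$,*
$$F_n(\varepsilon)-F_n(0)\ge\sqrt{2\kappa\varepsilon}-\varepsilon-o(1).$$

When $\kappa>0$, the limiting frontier leaves the equilibrium vertically, although each $F_n$ is piecewise linear.

The reason is geometric. In equilibrium, a positive share of the opponent's hands never play toward a contested leaf. The model plays toward it with some of these hands, and this part of its range is orthogonal to the equilibrium range. The adversary cannot cancel it, because reach probabilities cannot be negative. It therefore adds a term of order $p^2$ to $J(p)$, which (2) turns into a square root.

### 4.2 Safety of the RNR

A limit equilibrium has **full support** if $\mathbb EX^*_z>0$ and $\mathbb EY^*_z>0$ for every leaf.

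**Theorem 3 (Safety of robust responses).** *Assume that all $\sigma_z>0$, that the limit equilibrium has full support, and that $\kappa>0$. Then there are constants $c,C>0$, depending on the base game, the noise levels and $\nu$, with the following properties.*

1. *$F(0)>0$, and every Nash equilibrium strategy of $\Gamma_n$ has gain $F(0)+o(1)$.*
2. *$F(\varepsilon)\le F(0)+C\sqrt\varepsilon$ for all $\varepsilon\ge0$.*
3. *For each fixed $p\in(0,1/2]$, with probability tending to one, every RNR of $\Gamma_n$ satisfies*
$$cp^2\le\mathcal E\le Cp^2,\qquad cp\le\mathcal G-F(0)\le Cp .$$

Under these assumptions, the bound (3) has the wrong order. It allows exploitability of order $p$, and the true order is $p^2$.

### 4.3 Checking the Assumptions

The assumptions can often be checked without solving the limit game.

**Observation 1.**

*(a) Suppose both reach probabilities of $z$ lie in $(0,1)$ in every equilibrium of the base game. Then $z$ is contested whenever $\sigma_z>0$ and all noise levels are small enough. If every equilibrium of the base game reaches every leaf, then every limit equilibrium has full support for small enough noise.*

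*(b) Suppose a group of permutations acts transitively on $Z$ and preserves $\mathcal X$, $\mathcal Y$, $\mu$ and $w$. Then some limit equilibrium has full support.*

The first claim in (a) applies to Kuhn poker [12], at the leaf where player 1 checks a queen and calls a bluff by a jack. Part (b) applies to complete trees of alternating or simultaneous public moves, with $u=0$ and equal positive noise levels. If both players have a choice in such a tree, every leaf is contested, and Theorems 2 and 3 apply with $\kappa>0$ for every $\nu$.

The square-root law also extends to one class of opponents who know the noise.

**Observation 2.** *Let $y^*$ be any equilibrium strategy of player 2 in $\Gamma_n$, and let $\eta\in(0,1]$. The frontier against the trembling opponent $(1-\eta)y^*+\eta m$ lies between $\eta F_n(\varepsilon)-(1-\eta)\varepsilon$ and $\eta F_n(\varepsilon)$.*

This follows from $-\mathcal E(x)\le u_n(x,y^*)-v_n\le0$.

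## 5 The Whole Frontier in Homogeneous Games

We call the game **homogeneous** if the following conditions hold.

- The base game has no chance moves, $u=0$, and all $\sigma_z=1$.
- $\mathcal X$ has more than one point, and the permutations of $Z$ that preserve $\mathcal X$ act transitively.
- Some permutation of $Z$ maps $\mathcal X$ onto $\mathcal Y$.

The main example has $D$ rounds of simultaneous moves, with $k\ge2$ actions per player, revealed after each round.

Let $r=|Z|^{-1/2}$. In a homogeneous game, the constant vector $r\mathbf 1$ belongs to both polytopes. We take it as the model and call it the **uniform model**. In the main example, $r=k^{-D}$ and this model plays uniformly at random.

For $t>0$, let $V^t$ be the Euclidean projection of $g/t$ onto the polytope $\mathcal X/r-\mathbf 1$. By symmetry,
$$\psi(t)=\mathbb E[g_zV^t_z],\qquad q(t)=\mathbb E[(V^t_z)^2]$$
do not depend on $z$. Let $\psi_0=r\,\mathbb E\max_{x\in\mathcal X}g\cdot x$. This equals $J(1)$.

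**Theorem 4 (Exact frontier).** *Consider a homogeneous game with the uniform model. Let $p\in[0,1)$ and $s=1-p$. The equation*
$$t\sqrt{\big(1+q(t)\big)\big(1+s^2q(t)\big)}=s\,\psi(t)\tag{5}$$
*has a solution $t>0$. With $\psi$ and $q$ evaluated at any solution, the gain and exploitability of every RNR of $\Gamma_n$ converge in probability to*
$$\mathcal G_p=\frac{\psi}{\sqrt{1+s^2q}},\qquad \mathcal E_p=\mathcal G_p\Big(\sqrt{(1+q)(1+s^2q)}-1-sq\Big).\tag{6}$$
*Consequently,*
$$\mathcal E_p\le\frac p2\cdot\frac{p}{1-p}\,\mathcal G_p,\qquad\text{and}\qquad F(\theta^2\varepsilon)\ge\theta F(\varepsilon)\quad\text{for all }\theta\in(0,1],\ \varepsilon\ge0 .\tag{7}$$
*The frontier $F$ first reaches the best-response gain $\psi_0$ at $\varepsilon_{\max}=\psi_0(r^{-1/2}-1)$.*

The inequalities (7) do not depend on the depth or the number of actions. For example, half of the best-response gain never costs more than $\varepsilon_{\max}/4$. In deep games it costs far less.

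**Corollary 1 (Deep games).** *There is an absolute constant $C$ such that, in the main example with the uniform model, for every integer $0\le\ell\le D$,*
$$F\Big(\frac{k^{\ell/2}}{k^{D/2}-1}\,\varepsilon_{\max}\Big)\ge\big(1-Ck^{-\ell/2}\big)\psi_0 .$$

For fixed $k$ and $\ell=\lfloor D/2\rfloor$, all but an exponentially small share of the gain costs an exponentially small share of $\varepsilon_{\max}$.

**Example.** Take $D=1$ and $k=2$, and let $N$ be standard normal. Then
$$\psi(t)=\frac{\Pr(|N|\le2t)}{4t},\qquad q(t)=\mathbb E\min\Big\{1,\frac{N^2}{4t^2}\Big\}.$$
Evaluating (5) and (6) gives these rounded values.

| $p$ | $t$ | Gain | Exploitability |
|---|---|---|---|
| $0$ | 0.218 | 0.290 | 0 |
| $1/2$ | 0.131 | 0.358 | 0.026 |
| $\to1$ | $\to0$ | 0.399 | 0.165 |

Since $q\le1$ here, (6) proves $\mathcal E_{1/2}\le\mathcal G_{1/2}/12$, where (3) would allow equality of the two.

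## 6 Related Work

McCracken and Bowling [15] introduced $\varepsilon$-safe strategies for opponent modeling. Johanson et al. [11] showed that RNRs are optimal among equally safe strategies and measured their trade-off curves. Ganzfried and Sandholm [7] obtain safety in repeated play by risking only what the opponent has given away. Later work computes robust responses by search [14, 16, 17] or schedules them by confidence in a learned model [13]. These papers give algorithms, guarantees and experiments. We know of no earlier exact determination of this frontier in random sequential games.

Random matrix games were studied with methods of statistical mechanics by Berg and Engel [3] and Ichikawa [10]. Cosson and Massoulié [5] and Zhou [21] prove rigorous results about their values and equilibria. Our games are sequential, and our subject is the frontier against a model.

The proof of Theorem 1 uses established tools. Applying Gordon's inequality [8] in both directions to a convex-concave problem is due to Stojnic [19] and Thrampoulidis, Oymak and Hassibi [20]. Versions with several independent matrices appear in [2, 6]. The passage to non-Gaussian noise is Lindeberg's method with soft maxima, as in Chatterjee [4]. The private signals in the limit game resemble Harsanyi's payoff shocks [9], although here their strength depends on the other player's strategy.

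In smooth optimization, a deviation can have a first-order effect at a second-order cost, a point stressed by Akerlof and Yellen [1]. Every $\Gamma_n$ is polyhedral, so that argument does not apply to it directly. Theorems 2 and 3 show that such curvature appears as the number of hands grows, and identify where it comes from.

## 7 Conclusion

We determined the limiting trade-off between gain and exploitability in sequential games with many hands and independent payoff noise, against i.i.d. models that do not see the noise. If the model plays toward a contested leaf, the extra gain is at least of order $\sqrt\varepsilon$ for small $\varepsilon$. With full support and noise at every leaf, this order is exact. In homogeneous games with the uniform model, one equation describes the whole frontier.

Two cases remain open. The first is noise shared between leaves, as in poker, where many betting lines end in the same showdown. The second is a model obtained by running a few solver iterations on $\Gamma_n$ itself.

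## A Proofs

We use two published results.

**Sion's theorem [18].** On a product of nonempty compact convex sets, a function that is concave and upper semicontinuous in its first argument, and convex and lower semicontinuous in its second, has a saddle point.

**Gordon's inequality [8].** Let $P,Q$ be continuous centered Gaussian processes on a product $S\times T$ of compact Euclidean sets. Suppose that
$$\operatorname{Cov}\big(P(s,t),P(s',t')\big)\ge\operatorname{Cov}\big(Q(s,t),Q(s',t')\big),$$
with equality when $s=s'$. Then, for every continuous deterministic $d$,
$$\mathbb E\min_s\max_t\,(Q+d)\le\mathbb E\min_s\max_t\,(P+d).$$

We prove Lemma 1 and the estimate of Theorem 1 for all $p\in[-1,1]$. The definitions and (1) remain valid in this range, and all coordinates of strategies are at most 2 in absolute value. Negative $p$ serves only to identify the gain of exact equilibria. The letters $c,C$ denote positive constants that may change from line to line.

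### A.1 Proof of Lemma 1

The aligned strategies of either player form a nonempty, closed, bounded, convex subset of an $L^2$ space. This set is weakly compact. For aligned $Y$, the function $B(\cdot,Y)$ is concave and norm continuous, hence weakly upper semicontinuous. The symmetric statement holds for aligned $X$. Sion's theorem gives a saddle point among aligned strategies.

Given any $X$, reverse the sign of each argument $g_z$ for which $a_z(X)<0$. This preserves the law of $X$ and replaces every $a_z$ by $|a_z|$, so it cannot decrease $B$. The same operation on $Y$ cannot increase $B$. The pair is therefore a saddle point against all strategies.

For $p=0$, run this argument with functions of $h$ alone. Dependence on $M$ does not help player 2, because Jensen's inequality gives $B(X,\mathbb E[Y\mid h])\le B(X,Y)$ for aligned $X$. ∎

### A.2 Proof of Theorem 1

Here $x$ ranges over $\mathcal X^n$ and $y$ over $\prod_j\big(pm_j+(1-p)\mathcal Y\big)$. Thus $J_n(p)=\max_x\min_yu_n=\min_y\max_xu_n$. On $\mathbb R^n$, let $|\cdot|$ be the Euclidean norm, $\langle a,b\rangle_n=a\cdot b/n$ and $\|a\|_n=|a|/\sqrt n$. We write $x_z=(x_{iz})_i$ and $d(x,y)=\sum_z\mu_z\bar x_z\bar y_z$.

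**Step 1: comparison for Gaussian noise.** Suppose $\xi$ is Gaussian, and condition on $m$. Take independent standard normal variables $\gamma_z,g_{iz},h_{jz}$ and set
$$P(x,y)=n^{-3/2}\sum_zw_z\big(x_z^{\top}\xi^zy_z+\gamma_z|x_z||y_z|\big),$$
$$Q(x,y)=\sum_zw_z\big(\|y_z\|_n\langle g_z,x_z\rangle_n-\|x_z\|_n\langle h_z,y_z\rangle_n\big).$$
The covariance of $P$ at $(x,y)$ and $(x',y')$ exceeds that of $Q$ by
$$n^{-3}\sum_zw_z^2\big(|x_z||x'_z|-x_z\cdot x'_z\big)\big(|y_z||y'_z|-y_z\cdot y'_z\big).$$
This is nonnegative, and it vanishes if $x=x'$ or $y=y'$.

Apply Gordon's inequality to $(P,Q,d)$ with $y$ as the outer variable, and to $(-P,-Q,-d)$ with $x$ as the outer variable. Since $|P+d-u_n|\le2n^{-1/2}\sum_zw_z|\gamma_z|$, we obtain
$$\mathbb E\big[\min_y\max_x(Q+d)\,\big|\,m\big]-\frac C{\sqrt n}\le\mathbb E[J_n(p)\mid m]\le\mathbb E\big[\max_x\min_y(Q+d)\,\big|\,m\big]+\frac C{\sqrt n}.\tag{8}$$

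**Step 2: evaluating the comparison.** Let $(X,Y)$ be an aligned saddle point for $p$. Put
$$\alpha_z=\mu_z\mathbb EY_z,\qquad\beta_z=w_z\|Y_z\|,\qquad\delta_z=w_zb_z(Y)\ge0 .\tag{9}$$
Write $-\|X_z\|=\min_{\|U_z\|\le1}\big(-\mathbb E[U_zX_z]\big)$ and exchange the maximum over $X$ with this minimum by Sion's theorem. This gives functions $U_z(g)$ with $\|U_z\|\le1$ such that
$$J(p)=\mathbb Ef(g),\qquad f(g)=\max_{x\in\mathcal X}\sum_z\big(\alpha_z+\beta_zg_z-\delta_zU_z(g)\big)x_z .$$
Note that $\mathbb Ef^2\le C$.

Let $g_i=(g_{iz})_z$ and $h_j=(h_{jz})_z$, and let player 2 use $\hat y_j=Y(h_j,m_j)$. The averages of $\hat y_{jz}$, $\hat y_{jz}^2$ and $h_{jz}\hat y_{jz}$ over $j$ are within $C/\sqrt n$ of their means in $L^1$. Using $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, we get, for all $x$ simultaneously,
$$(Q+d)(x,\hat y)\le\sum_z\big(\alpha_z\bar x_z+\beta_z\langle g_z,x_z\rangle_n-\delta_z\|x_z\|_n\big)+R,$$
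where $R\ge0$ and $\mathbb ER\le Cn^{-1/4}$.

Split the vector $(U_z(g_i))_i$ as $U'+U''$, where $U'$ keeps the entries of absolute value at most $n^{1/4}$. Since the entries of $x_z$ are bounded,
$$\langle U'+U'',x_z\rangle_n\le\|x_z\|_n+e_z,\qquad e_z=2\big(\|U'\|_n-1\big)_++\frac2n\sum_i|U''_i| .$$
The variable $\|U'\|_n^2$ has mean at most 1 and variance at most $n^{-1/2}$. Also $\mathbb E|U''_i|\le n^{-1/4}$. Hence $\mathbb Ee_z\le4n^{-1/4}$. It follows that
$$\max_x\min_y(Q+d)\le\frac1n\sum_if(g_i)+\sum_z\delta_ze_z+R\le J(p)+R',$$
with $R'\ge0$ and $\mathbb ER'\le Cn^{-1/4}$.

For the other direction, let player 1 use $\hat x_i=X(g_i)$. The function $-B(X,\cdot)$ has the same form, with norm coefficients $w_za_z(X)\ge0$. The same argument applies, with $U_z$ a function of $(h,M)$ and the pointwise maximum taken over $pM+(1-p)\mathcal Y$. It gives $\min_y\max_x(Q+d)\ge J(p)-R''$, with $R''\ge0$ and $\mathbb ER''\le Cn^{-1/4}$. By (8), for Gaussian noise,
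$$\mathbb E\,\big|\mathbb E[J_n(p)\mid m]-J(p)\big|\le Cn^{-1/4}.$$

**Step 3: general noise.** Condition on $m$ again. Replace each hand's polytope by a $1/n$-net in the maximum norm with at most $(Cn)^{|Z|}$ points. This changes the value by at most $Cn^{-1}\big(1+n^{-3/2}\sum|\xi^z_{ij}|\big)$, whose mean is $O(n^{-1/2})$. On the resulting finite sets, define
$$S(x)=-\frac1\tau\log\sum_ye^{-\tau u_n(x,y)},\qquad H=\frac1\tau\log\sum_xe^{\tau S(x)} .$$
Then $H$ is within $Cn\log n/\tau$ of the max-min over the nets.

The payoff $u_n$ is affine in each noise entry, with slope at most $\eta=Cn^{-3/2}$ in absolute value. For functions $f_a$ of one variable, the first three derivatives of $\tau^{-1}\log\sum_ae^{\tau f_a}$ are
$$\langle f'\rangle,\qquad\langle f''\rangle+\tau\operatorname{Var}(f'),\qquad\langle f'''\rangle+3\tau\operatorname{Cov}(f',f'')+\tau^2\big\langle(f'-\langle f'\rangle)^3\big\rangle,$$
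where the moments use weights proportional to $e^{\tau f_a}$. Applying this twice bounds the third derivative of $H$ in any one entry by $C\tau^2\eta^3$.

Replace the $|Z|n^2$ entries by Gaussians one at a time. The first two moments agree, so Taylor's theorem bounds the total change in $\mathbb E[H\mid m]$ by $Cn^2\tau^2n^{-9/2}$. With $\tau=n^{7/6}$, all errors in this step are $O(n^{-1/6}\log n)$.

**Step 4: conclusion.** The value $J_n(p)$ is $Cn^{-3/2}$-Lipschitz in each noise entry. The Efron–Stein inequality gives $\operatorname{Var}(J_n(p)\mid m)\le C/n$. Together with Steps 2 and 3, this proves the stated estimate. It also shows that $J$ is convex and nondecreasing, as a limit of such functions.

The payoff $B$ is Lipschitz in $Y$, uniformly in $X$, so $J$ is continuous. Since each $J_n$ is monotone, $\sup_{p\in[0,1]}|J_n(p)-J(p)|=o(1)$.

Fix $\varepsilon>0$. The quotient in (2) is at least $(1-p)\varepsilon/p$, while its value at $p=1$ converges. So, with probability tending to one, both infima may be restricted to $p\ge p_0$ for a fixed $p_0>0$. This gives $F_n(\varepsilon)=F(\varepsilon)+o(1)$. Finally, $F_n(0)\le(J_n(p)-v_n)/p$ for every fixed $p>0$, which gives $F_n(0)\le F(0)+o(1)$. ∎

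### A.3 Best Replies in the Limit Game

Write $\langle A,e\rangle=\mathbb E[Ae]$. If $A$ takes values in $[0,1]$ and $e\ge0$ has $\|e\|=1$, then
$$\|A\|-\langle A,e\rangle\ge\tfrac12\big(\|A\|^2-\langle A,e\rangle^2\big)=\tfrac12\big\|A-\langle A,e\rangle e\big\|^2 .\tag{10}$$

**Lemma 2.** *Let $X$ be a best reply to an aligned $Y$. Let $z$ satisfy $w_z>0$, $\|Y_z\|>0$ and $0<\mathbb EX_z<1$.*

*(a) $X_z$ takes each of the values 0 and 1 with positive probability, and $a_z(X)>0$.*

*(b) If $b_z(Y)>0$, then every best reply $X'$ has $X'_z=X_z$ almost surely.*

*(c) If $b_z(Y)>0$ and every coordinate of $\mathbb EX$ is positive, there is a constant $C$ such that every strategy $X'$ satisfies*
$$\|X'_z-X_z\|^2\le C\big(B(X,Y)-B(X',Y)\big).$$

*For $p=0$ and strategies of player 2 depending only on $h$, the same holds with the players exchanged.*

*Proof.* (a) Let $S=\{z':\mathbb EX_{z'}>0\}$, and let $\mathcal X_S$ be the face of $\mathcal X$ on which all other coordinates vanish. Among strategies with values in $\mathcal X_S$, the function $B(\cdot,Y)$ is differentiable at $X$. In the notation of (9), its gradient is
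$$\rho_{z'}(g)=\alpha_{z'}+\beta_{z'}g_{z'}-\delta_{z'}\frac{X_{z'}(g)}{\|X_{z'}\|},\qquad z'\in S .$$
Optimality implies that, for almost every $g$,
$$\rho(g)\cdot\big(X(g)-x\big)\ge0\quad\text{for all }x\in\mathcal X_S .\tag{11}$$

Let $\Omega^\pm$ be the event that $\pm g_z\ge L$ and $|g_{z'}|\le1$ for all $z'\ne z$. Since $\beta_z>0$, we can choose $L$ so that $\pm\rho_z\ge1+\sum_{z'\ne z}|\rho_{z'}|$ on $\Omega^\pm$. The face $\mathcal X_S$ has vertices with $x_z=0$ and with $x_z=1$, because $0<\mathbb EX_z<1$. On $\Omega^+$, each vertex of the second kind beats each vertex of the first kind by at least 1. On $\Omega^-$ the order is reversed. By linearity, for all $x\in\mathcal X_S$,
$$\rho\cdot(X-x)\ge1-x_z\ \text{ on }\Omega^+,\qquad\rho\cdot(X-x)\ge x_z\ \text{ on }\Omega^- .\tag{12}$$
Taking $x=X(g)$ gives $X_z=1$ on $\Omega^+$ and $X_z=0$ on $\Omega^-$.

Let $g'$ be $g$ with coordinate $z$ resampled. Adding (11) at $g$ and at $g'$ gives
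$$\beta_z(g_z-g'_z)\big(X_z(g)-X_z(g')\big)\ge\sum_{z'\in S}\frac{\delta_{z'}}{\|X_{z'}\|}\big(X_{z'}(g)-X_{z'}(g')\big)^2\ge0 .$$
The left side has mean $2\beta_za_z(X)$. It is positive on the event $\{g\in\Omega^+,\,g'\in\Omega^-\}$, which has positive probability. Hence $a_z(X)>0$.

(b) By concavity, $(X+X')/2$ is also a best reply. Since $\delta_z>0$, this forces $\|X_z+X'_z\|=\|X_z\|+\|X'_z\|$. Thus $X'_z=tX_z$ for some $t\ge0$. Part (a) applies to both $X$ and the midpoint, so $X_z$ and $(1+t)X_z/2$ both have essential supremum 1. Hence $t=1$.

(c) Now $\mathcal X_S=\mathcal X$. Put $e_{z'}=X_{z'}/\|X_{z'}\|$. The loss $\Delta=B(X,Y)-B(X',Y)$ equals
$$\mathbb E\big[\rho\cdot(X-X')\big]+\sum_{z'}\delta_{z'}\big(\|X'_{z'}\|-\langle X'_{z'},e_{z'}\rangle\big),$$
and every term is nonnegative. Write $X'_z=tX_z+R$ with $R$ orthogonal to $X_z$. By (10), $\|R\|^2\le2\Delta/\delta_z$. By (11) and (12), $\mathbb E[(1-X'_z)^2\mathbf 1_{\Omega^+}]\le\Delta$.

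On $\Omega^+$ we have $1-t=(1-X'_z)+R$, so
$$|1-t|\sqrt{\Pr(\Omega^+)}\le\sqrt\Delta+\|R\| .$$
Therefore $\|X'_z-X_z\|\le|1-t|+\|R\|\le C\sqrt\Delta$.

The payoff $-B$ has the same form as $B$ with the players exchanged, which gives the last claim. ∎

**Lemma 3.** *Let $X$ be a best reply to an aligned $Y$, with all coordinates of $\mathbb EX$ positive. Suppose every leaf satisfies one of these conditions:*

- *$w_zb_z(Y)>0$ and $\mathbb EX_z<1$;*
- *$x_z=1$ throughout $\mathcal X$;*
- *$y_z=1$ throughout $\mathcal Y$.*

*Then there is a constant $C$ such that every strategy $\tilde Y$ of player 2, for any parameter, satisfies*
$$\sup_{X'}B(X',\tilde Y)\le B(X,\tilde Y)+C\max_z\|\tilde Y_z-Y_z\|^2 .$$

*Proof.* Let $\Delta=B(X,Y)-B(X',Y)$ and $\eta=\max_z\|\tilde Y_z-Y_z\|$. Each term of (4) is a constant times the product of a 1-Lipschitz function of $X_z$ and a 1-Lipschitz function of $Y_z$. Hence
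$$B(X',\tilde Y)-B(X,\tilde Y)\le-\Delta+C\sum_z\|X'_z-X_z\|\,\|\tilde Y_z-Y_z\| .$$
Only leaves of the first kind contribute to the sum. By Lemma 2(c), the right side is at most $-\Delta+C\eta\sqrt\Delta\le C^2\eta^2/4$. ∎

### A.4 Proof of Theorem 2

At a contested leaf, Lemma 2(a) applies to both players. It gives $a_z(X^*)>0$, $b_z(Y^*)>0$ and $\Pr(Y^*_z=0)>0$. This proves the claim about the sign of $\kappa$.

Fix $p\in(0,1]$ and an aligned optimal strategy $Y$ of player 2 for $p$. For $t\in(0,1)$, let $X^t$ be an aligned optimal strategy of player 1 for the parameter $tp$. The strategy $Y^t=(1-t)Y^*+tY$ is available to player 2 at that parameter. Put
$$d_z(t)=(1-t)\|Y^*_z\|+t\|Y_z\|-\|Y^t_z\|\ge0 .$$
By the definition of $F(0)$ and the optimality of $X^t$, $Y^*$ and $Y$,
$$\begin{aligned}v+tpF(0)&\le J(tp)\le B(X^t,Y^t)\\&=(1-t)B(X^t,Y^*)+tB(X^t,Y)-\sum_zw_za_z(X^t)d_z(t)\\&\le(1-t)v+tJ(p)-\sum_{z\text{ contested}}w_za_z(X^t)d_z(t).\end{aligned}$$
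Therefore
$$J(p)\ge v+pF(0)+\sum_{z\text{ contested}}w_za_z(X^t)\frac{d_z(t)}t .\tag{13}$$

Let $t\to0$ along a sequence on which $X^t$ converges weakly to some $\hat X$. We have
$$B(X^t,Y^*)\ge B(X^t,Y^t)-Ct\ge v-Ct .$$
By weak upper semicontinuity, $\hat X$ is a best reply to $Y^*$. Lemma 2(b) gives $\hat X_z=X^*_z$ at contested leaves, so $a_z(X^t)\to a_z(X^*)$ there.

At such a leaf, let $e=Y^*_z/\|Y^*_z\|$. Then $d_z(t)/t\to\|Y_z\|-\langle Y_z,e\rangle$. We have $Y_z\ge pM_z$, and $M$ is independent of $Y^*$. So (10) gives
$$\|Y_z\|-\langle Y_z,e\rangle\ge\tfrac12\,\mathbb E\big[Y_z^2\mathbf 1_{\{Y^*_z=0\}}\big]\ge\tfrac12\,p^2\Pr(Y^*_z=0)\,\mathbb E[M_z^2].$$
Thus (13) becomes
$$J(p)\ge v+pF(0)+\tfrac12\kappa p^2 .\tag{14}$$
Substituting in (2),
$$F(\varepsilon)\ge F(0)-\varepsilon+\inf_{p>0}\Big(\frac{\kappa p}2+\frac\varepsilon p\Big)=F(0)-\varepsilon+\sqrt{2\kappa\varepsilon}.$$
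The statement for $\Gamma_n$ follows from Theorem 1. ∎

### A.5 Proof of Theorem 3

Suppose player 1 has a choice between at least two actions on the path to $z$. A leaf $z'$ that follows a different action there satisfies $x_z+x_{z'}\le1$ on $\mathcal X$. Full support then gives $\mathbb EX^*_z<1$. The same holds for player 2. So every leaf is contested, or one player's reach probability there is identically 1. Thus Lemma 3 applies to $(X^*,Y^*)$.

Let $\rho(h)$ be the gradient of $-B(X^*,\cdot)$ at $Y^*$, and put $\Lambda=\mathbb E[\rho\cdot(Y^*-M)]$. Apply Lemma 3 with $\tilde Y=pM+(1-p)Y^*$, and bound each norm by
$$\|A+A'\|\le\|A\|+\frac{\langle A,A'\rangle}{\|A\|}+\frac{\|A'\|^2}{2\|A\|}.$$
This gives a constant $C_0$ such that
$$J(p)\le v+p\Lambda+C_0p^2\qquad\text{for }p\in[-1,1].\tag{15}$$

For $p\ge0$ and any $Y=pM+(1-p)Y'$, convexity and (11) for player 2 give
$$B(X^*,Y)\ge v+\mathbb E[\rho\cdot(Y^*-Y)]\ge v+p\Lambda .$$
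So $J(p)\ge v+p\Lambda$, and with (15) we get $F(0)=\Lambda$. Choose a contested leaf with $\mathbb EM_z>0$. By (11) and (12) for player 2, $\Lambda\ge\Pr(\Omega^-)\,\mathbb EM_z>0$.

*Part 1.* By (1), an equilibrium strategy of $\Gamma_n$ satisfies $p\,\mathcal G\le J_n(p)-v_n$ for both signs of $p$. Theorem 1 and (15) give $|\mathcal G-F(0)|\le C_0|p|+o(1)$ for every fixed nonzero $p\in[-1,1]$. Let $p\to0$.

*Part 2.* Insert (15) in (2) and take $p=\min\{1,\sqrt{\varepsilon/C_0}\}$ for $\varepsilon>0$. This gives $F(\varepsilon)\le F(0)+2\sqrt{C_0\varepsilon}$.

*Part 3.* Let $f_n(p')=J_n(p')-v_n-p'F(0)$. For each fixed $p'\in[0,1]$, (14) and (15) give
$$\tfrac12\kappa p'^2-o(1)\le f_n(p')\le C_0p'^2+o(1).$$
For an RNR with parameter $p$, the line $p'\mapsto p'(\mathcal G+\mathcal E-F(0))-\mathcal E$ lies below $f_n$ and touches it at $p$. Evaluate it at $2p$ and at $tp$, where $t=\kappa/(4C_0)\le1/2$. We obtain
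$$\mathcal E\le f_n(2p)-2f_n(p)\le4C_0p^2+o(1),$$
$$(1-t)\,\mathcal E\ge tf_n(p)-f_n(tp)\ge\frac{\kappa^2p^2}{16C_0}-o(1).$$
The bounds on the gain follow from $p\,(\mathcal G-F(0))=f_n(p)+(1-p)\mathcal E$. ∎

### A.6 Proof of Observation 1

(a) For $p=0$ we have $|B(X,Y)-u(\mathbb EX,\mathbb EY)|\le2\sum_zw_z$. Constant strategies are available to both players, so $(\mathbb EX^*,\mathbb EY^*)$ is a $4\sum_zw_z$-equilibrium of the base game. As the noise tends to zero, every limit point of these pairs is an exact equilibrium. Both claims follow by compactness.

(b) A permutation $\pi$ in the group acts by $(\pi X)(g)=\pi X(\pi^{-1}g)$, and similarly on $Y$. This preserves alignment, and $B(\pi X,\pi Y)=B(X,Y)$. Each player's set of aligned optimal strategies is convex and invariant. Averaging over the group gives a limit equilibrium in which $\mathbb EX^*_z$ and $\mathbb EY^*_z$ do not depend on $z$. They are positive because neither polytope contains the zero vector. ∎

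### A.7 Proof of Theorem 4

Averaging over the symmetries gives a constant vector in $\mathcal X$, and hence in $\mathcal Y$. Without chance moves, $\sum_zx_zy_z=1$ for all strategies. So the constant is $r$, and $\sum_zx_z=\sum_zy_z=1/r$ on the two polytopes. In particular, $\mathcal X/r-\mathbf 1$ is orthogonal to $\mathbf 1$, and symmetry gives $\mathbb EV^t_z=0$.

**Existence of $t$.** The functions $\psi$ and $q$ are bounded and continuous. As $t\to0$, the vector $r(\mathbf 1+V^t)$ converges to the almost surely unique vertex of $\mathcal X$ that maximizes $g\cdot x$. Its coordinates are 0 or 1 and have mean $r$. Hence
$$\psi(t)\to\psi_0>0,\qquad1+q(t)\to1/r .\tag{16}$$
The left side of (5) is thus smaller than the right side for small $t$, and larger for large $t$. A solution exists, and $\psi>0$ at any solution.

**A saddle point.** Let $V=V^t$, and let $V'$ be the projection of $h/t$ onto $\mathcal Y/r-\mathbf 1$. Set
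$$X=r(\mathbf 1+V),\qquad Y=r(\mathbf 1+sV') .$$
These are feasible for the parameter $p$, and
$$\|X_z\|=r\sqrt{1+q},\quad\|Y_z\|=r\sqrt{1+s^2q},\quad a_z(X)=r\psi,\quad b_z(Y)=rs\psi .$$
By (5), the gradient of $B(\cdot,Y)$ at $X$ and that of $-B(X,\cdot)$ at $Y$ are
$$r\sqrt{1+s^2q}\,\big(g-tV-t\mathbf 1\big)\qquad\text{and}\qquad r\sqrt{1+q}\,\big(h-tV'-\tfrac ts\mathbf 1\big).$$
Multiples of $\mathbf 1$ are orthogonal to all feasible directions. The first-order optimality conditions are therefore the inequalities that characterize $V$ and $V'$ as projections. Both functions are concave, so $(X,Y)$ is a saddle point and
$$J(p)=\psi\big(\sqrt{1+s^2q}-s\sqrt{1+q}\big).$$
In particular, $v=0$.

**Gain and exploitability.** Keep $t$ fixed and apply Lemma 3 with $\tilde Y=r(\mathbf 1+s'V')$, where $s'=1-p'$. This gives
$$J(p')\le\psi\big(\sqrt{1+s'^2q}-s'\sqrt{1+q}\big)+C(p'-p)^2,$$
with equality at $p'=p$. A convex function touched from above by a differentiable function at an interior point is differentiable there, with the same derivative. Hence
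$$J'(p)=\psi\Big(\sqrt{1+q}-\frac{sq}{\sqrt{1+s^2q}}\Big).$$

For an RNR of $\Gamma_n$, the line $p'\mapsto p'(\mathcal G+\mathcal E)-\mathcal E$ supports $J_n-v_n$ at $p$. Its slope lies between the left and right difference quotients of $J_n$. By Theorem 1, the slope converges in probability to $J'(p)$. Therefore
$$\mathcal G\to J(p)+sJ'(p),\qquad\mathcal E\to pJ'(p)-J(p),$$
and these limits simplify to (6).

**The inequalities.** Since $(1+q)(1+s^2q)=(1+sq)^2+p^2q$,
$$\frac{\mathcal E_p}{\mathcal G_p}\le\frac{p^2q}{2(1+sq)}\le\frac{p^2}{2s}.$$
Put $\lambda=p/(1-p)$ and $L(\lambda)=(1+\lambda)J(p)$. Then $L=\lambda\mathcal G_p-\mathcal E_p$ and $L'=\mathcal G_p$. The bound just proved gives $\mathcal E_p\le\lambda\mathcal G_p/2$, so $\lambda L'\le2L$. Thus $L(\lambda)/\lambda^2$ is nonincreasing. By (2) and the continuity of $J$,
$$F(\theta^2\varepsilon)=\inf_{\lambda>0}\frac{L(\theta\lambda)+\theta^2\varepsilon}{\theta\lambda}\ge\theta\inf_{\lambda>0}\frac{L(\lambda)+\varepsilon}\lambda=\theta F(\varepsilon).$$

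Finally, by (2) and convexity, $F(\varepsilon)=J(1)$ exactly when $\varepsilon\ge J'(1^-)-J(1)$. As $p\to1$, equation (5) forces $t\to0$. Then (16) gives $J'(1^-)=\psi_0r^{-1/2}$, which yields $\varepsilon_{\max}$. ∎

### A.8 Proof of Corollary 1

Give leaf $z$ the reward $g_z$. Let $W_d$ be the best expected reward against uniform play in a subtree with $d$ rounds left. Then $W_d$ is the maximum of $k$ averages, each of $k$ independent copies of $W_{d-1}$. The means $\mathbb EW_d$ are nondecreasing, from $\mathbb EW_0=0$ to $\mathbb EW_D=\psi_0$.

Each of these averages is a maximum of linear forms in $g$ with Euclidean norm $k^{-d/2}$. Gaussian concentration gives
$$\mathbb EW_d\le\mathbb EW_{d-1}+k^{-d/2}\sqrt{2\ln k}.$$
Also $\psi_0\ge\mathbb EW_1\ge c\sqrt{(\ln k)/k}$ for an absolute constant $c$. Summing over $d>\ell$ yields $\mathbb EW_\ell\ge(1-Ck^{-\ell/2})\psi_0$.

Let $X$ play uniformly for $D-\ell$ rounds and then maximize this reward. By symmetry, $a_z(X)=r\,\mathbb EW_\ell$ and $\|X_z\|=rk^{\ell/2}$. Every $Y$ available at a parameter $p\in(0,1]$ satisfies
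$$\sum_z\|Y_z\|\ge\sum_z\mathbb EY_z=\frac1r,\qquad r\sum_zb_z(Y)\le(1-p)\psi_0 .$$
Hence $J(p)\ge\mathbb EW_\ell-(1-p)k^{\ell/2}\psi_0$. By (2), $F(k^{\ell/2}\psi_0)\ge\mathbb EW_\ell$. The claim follows from $\varepsilon_{\max}=\psi_0(k^{D/2}-1)$. ∎
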